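# The Cost of Unmasking in Vertex Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertex discriminant analysis (VDA) is Fisher consistent, but its linear fits can mask a class. The customary remedy is to add features. We determine the worst-case cost of this remedy when $k\ge3$ classes in the unit ball of $\mathbb R^p$ are linearly separable with a small margin $\gamma$, and the features and convex penalty are fixed in advance.

For $p\ge2$ and any set of at most $(c/(p\gamma))^{(p-1)/2}$ features, there is a nearly balanced, noise-free distribution on which minimizing the expected VDA objective can send almost every case to one class. Under a ridge penalty every minimizer does so. If the dead zones are disjoint, then $(C/(p\gamma))^p$ products of predictors suffice for $p\le1/\gamma$, and the critical number of features is $\exp\Theta(1/\gamma)$ for $1/\gamma\le p\le e^{1/\gamma}$.

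For other symmetric, convex, Fisher consistent losses, the cost depends on the recession cone. It is $\exp\Theta(\log^2(1/\gamma))$ for the Lee–Lin–Wahba loss at $p=\lceil\gamma^{-2}\rceil$, while multinomial logistic loss needs no added features. The lower bounds also cover all bounded kernels, with the reciprocal ridge constant replacing the number of features. Constants depend on $k$, the loss and the error tolerance.

*Key words and phrases.* Feature expansion, Fisher consistency, large sieve, masking, recession cone, regular simplex.

## 1. Introduction

A statistician choosing among multicategory classifiers usually asks first which of them are Fisher consistent. The support vector machine of Lee, Lin and Wahba (2004) passes this test, as do least squares and multinomial logistic regression. So does vertex discriminant analysis, which regresses the vertices of a regular simplex on the predictors under $\varepsilon$-insensitive Euclidean distance [Lange and Wu (2008); Wu and Lange (2010)].

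The test, however, presumes that the fitted function is unrestricted. A linear fit may never predict some class even though hyperplanes separate the classes perfectly. This defect is called masking [Hastie, Tibshirani and Friedman (2009), Section 4.2]. Wu and Lange (2010) observe that their consistency theorem leaves room for it, and they suggest products of predictors as a remedy. We ask how many features the remedy requires and whether cleverer features could do much better.

It is known that Fisher consistency need not survive restriction to linear functions [Long and Servedio (2013); Doğan, Glasmachers and Igel (2016)]. Zhang and Agarwal (2020) repair certain losses by using piecewise linear scores, which do not form a linear space.

Three earlier results apply to arbitrary features. The closest is that of Daniely, Linial and Shalev-Shwartz (2014), who treat two classes with label noise and cover models of size $\exp o(\gamma^{-1/8})$, or $\exp o(\gamma^{-2/7})$ for kernels. We borrow their device of unequally weighted thin slabs over a light background. Hatami, Hosseini and Lovett (2020) show that half-planes on an integer grid have small discrepancy, which obstructs uniform approximation. Bun, Mande and Thaler (2019), building on Sherstov (2013), show that representing intersections of two majorities on $n$ bits without error takes $n^{\Theta(\log n)}$ features. None of these results says that a classifier fitted to noise-free data performs at chance.

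This paper makes three contributions: (a) it shows that with too few features, of any kind, VDA can mask all classes but one; (b) it finds the order of the logarithm of the critical number of features, jointly in dimension and margin; and (c) it shows that Fisher consistent losses differ widely in this cost, which in high dimensions can be nil, quasipolynomial or exponential in $1/\gamma$.

Section 2 states the results, and Section 3 constructs a least favorable distribution. Sections 4 and 5 prove the lower bounds. Section 6 proves the upper bounds, and Section 7 discusses limitations.

## 2. Masking and its cost

### 2.1. Losses

Fix $k\ge3$ and put $q=k-1$. Let $v_1,\dots,v_k$ be unit vectors in $\mathbb R^q$ with $v_i^tv_j=-1/q$ for $i\ne j$. The points closest to $v_j$ form the cone
$$V_j=\{z: v_j^tz\ge v_i^tz\text{ for all }i\}.$$

A *loss* is a family of convex functions $\ell_j:\mathbb R^q\to[0,\infty)$. We always assume symmetry: an orthogonal map that permutes the vertices permutes the $\ell_j$ in the same way. Following Zhang (2004), we call the loss *Fisher consistent* if
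$$\inf_{z\in V_j}\sum_i\pi_i\ell_i(z)>\inf_z\sum_i\pi_i\ell_i(z)\tag{2.1}$$
for every probability vector $\pi$ and every $j$ with $\pi_j<\max_i\pi_i$. Taking $\pi$ degenerate shows that, for some $\Delta>0$,
$$\ell_j(z)\ge\ell_*+\Delta\quad\text{for }z\in V_i,\ i\ne j,\qquad\text{where }\ell_*=\inf\ell_j .\tag{2.2}$$

The *recession cone* $R_j$ consists of the directions along which $\ell_j$ never increases. It is also the recession cone of every nonempty sublevel set of $\ell_j$ [Rockafellar (1970), Theorem 8.7]. Hence (2.2) implies $R_j\subseteq V_j$. The loss is *coercive* if $R_j=\{0\}$.

Multinomial logistic loss $\log\sum_i\exp\{(v_i-v_j)^tz\}$ has $R_j=V_j$. The Lee–Lin–Wahba loss $\sum_{i\ne j}(v_i^tz+1/q)_+$ has
$$R_j=\{z:v_i^tz\le0\text{ for all }i\ne j\}.$$
This cone has interior points but is smaller than $V_j$.

A loss is *radial* if $\ell_j(z)=g(\|z-v_j\|)$, where $g$ is convex, nondecreasing and differentiable at 1 with $g'(1)>0$. Radial losses are coercive. They include least squares and the VDA loss $g(s)=(s-\varepsilon)_+$ for $0\le\varepsilon<1$. In particular they include VDA at the recommended radius $\varepsilon_0=\frac12\sqrt{2k/(k-1)}$, where the dead zones touch. The VDA loss satisfies (2.2) when $\varepsilon<\varepsilon_0$.

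### 2.2. Models

The predictor $X$ lies in the unit ball of $\mathbb R^p$, and $Y\in\{1,\dots,k\}$ is the class. Their distribution is *$\gamma$-separable* if there are scores $s_j(x)=w_j^tx+\beta_j$, with $\|w_j\|\le1$ and $|\beta_j|\le1$, such that almost surely
$$s_Y(X)\ge s_j(X)+\gamma\qquad\text{for all }j\ne Y.$$

A *model* consists of a feature map $\phi$ and a penalty $J$. It fits $f(x)=A\phi(x)+b$ by minimizing
$$\mathrm E\,\ell_Y[f(X)]+J(A)\tag{2.3}$$
and assigns $x$ to the vertex closest to $f(x)$. We say that the model has *size* $m\ge1$ in either of two situations.

1. The map $\phi$ has at most $m$ coordinates, and $J$ is any finite convex function with $J\ge J(0)=0$. No smoothness is required of $\phi$, and $J=0$ is allowed.
2. The map $\phi$ takes values in the unit ball of a Hilbert space, and $J(A)=\lambda\|A\|^2$ with $\lambda\ge1/m$. This is the kernel setting.

Norms of linear maps are Hilbert–Schmidt norms unless stated otherwise.

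Fix a tolerance $\delta\in(0,1/5)$. A model *succeeds* on a distribution if every minimizing sequence of (2.3) has upper limiting error at most $\delta$, with ties counted as errors. It *fails* if all class probabilities are within $\delta$ of $1/k$, and yet each member of some minimizing sequence assigns at least a fraction $1-\delta$ of the cases strictly to class 1. Failure entails an error of at least $1-1/k-2\delta$.

### 2.3. Main results

Positive constants $c$ and $C$ depend only on $k$, $\delta$ and the loss.

**Proposition 1.** *Let $p\ge2$.*

*(a) For a radial loss, every model of size*
$$m\le\Big(\frac c{p\gamma}\Big)^{(p-1)/2}$$
*fails on some $\gamma$-separable distribution whose classes are divided by parallel hyperplanes.*

*(b) For a coercive Fisher consistent loss, the same holds with exponent $c(p-1)$.*

*(c) In either case, if $\gamma\le c$ and $p\ge1/\gamma$, the conclusion holds for all $m\le e^{c/\gamma}$.*

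**Proposition 2.** *Suppose the loss is Fisher consistent and $R_j\ne V_j$. If $\gamma\le c$ and $p\ge\gamma^{-2}$, then every model of size $m\le\exp\{c\log^2(1/\gamma)\}$ fails on some $\gamma$-separable distribution.*

We use minimizing sequences only because minima need not exist. The proofs give more under the usual penalties.

**Addendum.** *In Propositions 1 and 2, suppose $J$ is coercive, as the ridge, lasso and Euclidean penalties are, or suppose $J=0$ and the loss is coercive. Then an exact minimizer assigns at least a fraction $1-\delta$ of the cases to class 1. If in addition $J$ or the loss is strictly convex, every minimizer does so.*

**Proposition 3.** *Suppose (2.2) holds and $\gamma\le1/2$. With no penalty, each of the following sets of features succeeds on every $\gamma$-separable distribution:*

*(a) all monomials in $x$ of degree at most $C/\gamma$;*

*(b) a suitable set of at most $pe^{C/\gamma}$ features;*

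*(c) a suitable set of at most $p\exp\{C\log^2(1/\gamma)\}$ features, if $R_j$ has interior points;*

*(d) the $p$ predictors themselves, if $R_j=V_j$.*

When $p\le1/\gamma$, part (a) uses at most $(C/(p\gamma))^p$ monomials, after enlarging $C$. Thus products of predictors are optimal in this range, up to a constant factor in $\log m$. The table collects the matching bounds for small $\gamma$. Below a small multiple of the listed order, every model fails somewhere. Above a large multiple, some model succeeds everywhere.

| Recession cone | Examples | Dimension | Critical order of $\log m$ |
|---|---|---|---|
| $\{0\}$ | VDA with $\varepsilon<\varepsilon_0$; least squares | $2\le p\le1/\gamma$ | $p\log\{2/(p\gamma)\}$ |
| $\{0\}$ | the same | $1/\gamma\le p\le e^{1/\gamma}$ | $1/\gamma$ |
| with interior, not $V_j$ | Lee–Lin–Wahba | $\gamma^{-2}\le p\le e^{\log^2(1/\gamma)}$ | $\log^2(1/\gamma)$ |
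| $V_j$ | multinomial logistic | all $p$ | no expansion needed |

## 3. A least favorable distribution

Assume that the loss is radial or Fisher consistent. Choose a probability vector with $\pi_1>\pi_2=\dots=\pi_k>0$ and $|\pi_j-1/k|\le\delta/2$, and put $h=\sum_j\pi_j\ell_j$. Since $\bigcap_jR_j=\{0\}$, the function $h$ attains its minimum $H$ at some point $z^*$. Let $O$ be the interior of $V_1$. Under (2.1), all minimizers of $h$ lie in $O$.

The same is true of a radial loss when $\pi$ is close enough to uniform, as we henceforth assume. To see this, take an open ball about 0 on which every distance $\|z-v_j\|$ stays in the range where $g$ strictly increases. Any line misses some vertex, and the distance to that vertex is strictly convex along the line. Thus $h$ is strictly convex on the ball.

For uniform weights, symmetry places the unique minimizer at 0. For nearby weights the minimizer $z^*$ is unique and remains in the ball. It is a multiple of $v_1$ by symmetry. The multiple is positive because the derivative of $h$ at 0 along $v_1$ is $-g'(1)\{\pi_1-(1-\pi_1)/q\}<0$.

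### 3.1. Three compactness lemmas

We measure distance between probability laws by the Prokhorov metric, which is translation invariant and metrizes weak convergence.

**Lemma 1.** *There is $\zeta>0$ with the following property. If laws $\mu_1,\dots,\mu_k$ on $\mathbb R^q$ are pairwise within $\zeta$ and $\sum_j\pi_j\int\ell_j\,d\mu_j\le H+\zeta$, then $\mu_j(O)\ge1-\delta/2$ for all $j$.*

*Proof.* Otherwise take counterexamples with $\zeta\to0$. Let $S_j$ be the closed unit neighborhood of $\{\ell_j\le u\}$. Markov's inequality gives
$$\mu_1(S_j)\ge1-\frac{H+1}{\pi_ju}-\zeta .$$
For large $u$ the set $\bigcap_jS_j$ is nonempty and has recession cone $\{0\}$, so it is compact. The laws $\mu_1$ are therefore tight.

Along a subsequence all the $\mu_j$ converge to one law $\mu$. The portmanteau theorem gives $\int h\,d\mu\le H$, so $\mu(O)=1$. Because $O$ is open, $\mu_j(O)\to1$, a contradiction. ∎

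We fix this $\zeta$ from now on.

**Lemma 2.** *For each $B\ge1$ there are an odd integer $d$ and an $\eta>0$ with the following property. Suppose the moments of two laws agree within $\eta$ up to order $d$, and the first law satisfies $\mathrm E\|z\|^i\le3B^i$ for even $i<d$. Then the laws are within $\zeta/4$.*

*Proof.* Take counterexamples with $d\to\infty$ and $\eta\to0$. Both sequences are tight, and all moments converge along a common subsequence. The two limits have equal moments and are supported in the ball of radius $B$. By the Weierstrass theorem they coincide, a contradiction. ∎

For radial losses, first moments are enough if we also control the spread of the loss.

**Lemma 3.** *For a radial loss there is $\eta>0$ with the following property. If random vectors $Z_1,\dots,Z_k$ satisfy $\|\mathrm EZ_j-\mathrm EZ_1\|\le\eta$ and*
$$\sum_j\pi_j\Big\{\mathrm E\ell_j(Z_j)+\tfrac12\mathrm E\big|\ell_j(Z_j)-\mathrm E\ell_j(Z_j)\big|\Big\}\le H+\eta,$$
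*then $\Pr(\|Z_j-z^*\|\ge\zeta/2)\le\zeta/4$ for all $j$.*

*Proof.* Take counterexamples with $\eta\to0$. By Jensen's inequality and coercivity the means are bounded, so we may assume that they converge to a common point. Jensen's inequality then forces this point to be $z^*$. It also forces $\mathrm E\ell_j(Z_j)\to\ell_j(z^*)$ and forces the mean absolute deviations to vanish. Hence $\ell_j(Z_j)\to\ell_j(z^*)$ in $L^1$.

Since $\ell_j$ grows at least linearly, the $Z_j$ are uniformly integrable. Any limit law of $Z_j$ therefore has mean $z^*$ and is supported on the sphere about $v_j$ through $z^*$. Every point of a sphere is extreme in the ball, so this law is the point mass at $z^*$, a contradiction. ∎

### 3.2. The minimax step

Let $\Omega$ be a finite set of points with labels $y(x)$. Let $\mathcal Q_j$ be a nonempty compact convex set of distributions on the points of class $j$. Put $H'=1+\max_j\ell_j(z^*)$, and choose $\omega>0$ with $\omega\le\delta/2$ and $2\omega H'\le\zeta$. Define
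$$\Psi(A,b)=(1-\omega)\sum_j\pi_j\max_{\nu\in\mathcal Q_j}\mathrm E_\nu\ell_j(f)+\omega\max_{x\in\Omega}\ell_{y(x)}[f(x)]+J(A).$$
Call a fit *admissible* if $\Psi\le(1-\omega)H+\omega H'$. The constant fit $z^*$ satisfies this inequality strictly. Every admissible fit obeys
$$\sum_j\pi_j\max_{\nu\in\mathcal Q_j}\mathrm E_\nu\ell_j(f)\le H+2\omega H',\qquad\max_\Omega\ell_y(f)\le H'/\omega,\qquad J(A)\le H'.\tag{3.1}$$

**Lemma 4.** *Suppose that for every admissible $f$ and all choices $\nu_j\in\mathcal Q_j$, the laws of $f$ under $\nu_1,\dots,\nu_k$ are pairwise within $\zeta$. Then the model fails on some distribution on $\Omega$, and the Addendum holds for that distribution.*

*Proof.* The function $\Psi$ is the maximum of (2.3) over the distributions
$$D=(1-\omega)\sum_j\pi_j\nu_j+\omega\nu_0,$$
where $\nu_j\in\mathcal Q_j$ and $\nu_0$ is any distribution on $\Omega$. These form a compact convex set. The objective is affine in $D$ and is continuous and convex in $(A,b)$. By the minimax theorem [Sion (1958)], one such $D$ makes the infimum of (2.3) equal to $\inf\Psi$. Its class probabilities are within $\delta$ of $1/k$.

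Take a minimizing sequence for $\Psi$ consisting of admissible fits. It is also a minimizing sequence for (2.3) under $D$. By (3.1) and Lemma 1, each member lands in $O$ with probability at least $(1-\omega)(1-\delta/2)\ge1-\delta$.

Under the hypotheses of the Addendum, $\Psi$ attains its minimum. If $J$ is coercive, then so is $\Psi$, because $\bigcap_jR_j=\{0\}$; for kernels we first restrict $A$ to the span of $\phi(\Omega)$. If $J=0$ and the loss is coercive, then $\Psi$ is coercive in the vector of fitted values. A minimizer $f$ of $\Psi$ is admissible and minimizes (2.3).

If the loss is strictly convex, every other minimizer of (2.3) agrees with $f$ on the support of $D$. If $J$ is strictly convex, every other minimizer $f'$ has the same slopes and so is a translate of $f$. Its laws under the $\nu_j$ remain pairwise within $\zeta$. Its objective value is $\min\Psi$, whence $\sum_j\pi_j\mathrm E_{\nu_j}\ell_j(f')\le H+2\omega H'$. Lemma 1 applies again. ∎

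## 4. Coercive losses

### 4.1. Indistinguishable slabs

The next lemma finds adjacent slabs of a grid on which all bounded combinations of the features have nearly equal means.

**Lemma 5.** *For each $\eta\in(0,1/2)$ there is $c_1>0$, depending only on $\eta$ and $k$, with the following property. Let $p\ge2$, let $U$ be uniform on $\{1,\dots,W\}^p$, and let $\Phi$ map this grid into a Hilbert space with*
$$1+\mathrm E\|\Phi(U)\|^2\le(c_1W)^{p-1}.$$
*Then there are $w\in\{1,\dots,W\}^p$ and $a\in\mathbb R$ such that the slabs*
$$\{u:\ j-1<w^tu/W-a\le j\},\qquad1\le j\le k,$$
*all meet the grid, and the uniform distributions $Q_j$ on their grid points satisfy*
$$|\mathrm E_{Q_j}G-\mathrm E_{Q_1}G|\le4\eta\max\{\|\alpha\|,\max|G|\}$$
*for every function $G=\langle\alpha,\Phi\rangle$.*

*Proof.* Append the constant 1 to $\Phi$. Put $\tau=w^tU/W$ and $\chi_j=1_{(j-1,j]}-1_{(0,1]}$.

We first approximate $\chi_j$ by a function with no very low or very high frequencies. Take a real Schwartz function $\kappa$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes off $[-2,2]$. Set $\kappa_s(x)=s\kappa(sx)$. Because $\int\chi_j=0$, the function
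$$g_j=\chi_j*\kappa_s-\chi_j*\kappa_{1/s}$$
tends to $\chi_j$ in $L^1$ as $s\to\infty$. Fix $s\ge1$ with $\|\chi_j-g_j\|_1\le\eta/k$ for all $j$. With $\Gamma=2s$, each transform $\hat g_j$ is supported on $1/\Gamma\le|\theta|\le\Gamma$. Define
$$e_1(a)=\sum_j\mathrm E|\chi_j-g_j|(\tau-a),\qquad e_2(a)=\sum_j\big\|\mathrm E[\Phi(U)g_j(\tau-a)]\big\|.$$
For every $w$ we have $\int e_1\le\eta$.

To bound $e_2$ we use the large sieve [Montgomery and Vaughan (1973)]. It says that if the points $\theta_i$ are at least $\varrho$ apart modulo $2\pi$, then
$$\sum_i\Big|\sum_{u=1}^Wb_ue^{\mathrm i\theta_iu}\Big|^2\le(W+2\pi/\varrho)\sum_u|b_u|^2 .$$
For $1/\Gamma\le|\theta|\le\Gamma$, split the points $\theta l/W$, $1\le l\le W$, into $\lceil\Gamma\rceil$ groups of diameter at most 1. Within a group the spacing is at least $1/(\Gamma W)$. The $W\times W$ matrix $(e^{\mathrm i\theta lu/W})$ thus has squared operator norm at most $\lceil\Gamma\rceil(1+2\pi\Gamma)W\le16\Gamma^2W$. Passing to its $p$th tensor power gives, for $w$ uniform on the grid,
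$$\mathrm E_w\big\|\mathrm E_U[\Phi(U)e^{\mathrm i\theta\tau}]\big\|^2\le(16\Gamma^2/W)^p\,\mathrm E\|\Phi(U)\|^2 .$$

Let $I=[-1,pW]$. Plancherel's identity and the Cauchy–Schwarz inequality now yield
$$\mathrm E_w\int_Ie_2(a)\,da\le k\max_j\|g_j\|_2\,(2p)^{1/2}(4\Gamma)^p\,c_1^{(p-1)/2}.$$
For small $c_1$ the right side is at most $\eta$ for all $p\ge2$. Fix $w$ with $\int_Ie_2\le\eta$.

The function $a\mapsto\Pr(0<\tau-a\le1)$ is a probability density on $I$. At some $a$ it is therefore positive and satisfies
$$e_1(a)+e_2(a)\le2\eta\Pr(0<\tau-a\le1).$$
Write $S_j(G)=\mathrm E[G(U)1_{(j-1,j]}(\tau-a)]$ and $N=\max\{\|\alpha\|,\max|G|\}$. Splitting $\chi_j$ into $\chi_j-g_j$ and $g_j$ gives
$$|S_j(G)-S_1(G)|\le2\eta N\,S_1(1).$$
The choice $G=1$ shows that $|S_j(1)-S_1(1)|\le2\eta S_1(1)$, so every slab meets the grid. Since $|S_j(G)|\le NS_j(1)$, the ratios $S_j(G)/S_j(1)$ and $S_1(G)/S_1(1)$ differ by at most $4\eta N$. ∎

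### 4.2. Proof of Proposition 1

Let $W=\lfloor(2kp\gamma)^{-1/2}\rfloor$, and let $\Omega$ consist of the points $x=u/(W\sqrt p)$ with $u$ in the grid. Given slabs as in Lemma 5, label slab $j$ by $j$. Label all points below the first slab by 1 and all points above the last by $k$. Thus every point of $\Omega$ has a label.

Because $w^tu$ is an integer, the classes are divided by half-integer cut points $a_1<\dots<a_{k-1}$ in $(0,pW^2)$. The scores
$$s_j(x)=\frac1{kpW^2}\sum_{i<j}(w^tu-a_i)$$
obey the norm constraints of Section 2.2 and have margin at least $1/(2kpW^2)\ge\gamma$.

Once $\omega$ is fixed, (3.1) and coercivity give a constant $B\ge1$ such that $\|f\|\le B$ on $\Omega$ for every admissible $f$, whichever slabs are chosen. Given a degree $d$, define $\Phi$ as follows.

For a model of the first kind, list an orthonormal basis, in $L^2$ of the uniform distribution on $\Omega$, of the polynomials of degree at most $d$ in the features. For a kernel model take $\Phi=\{\sqrt m\,(1,\phi)\}^{\otimes d}$, and note that admissibility gives $\|A\|\le\sqrt{mH'}$ and $\|b\|\le B+\|A\|$.

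In both cases $\Phi$ does not depend on $f$, and $\mathrm E\|\Phi\|^2\le(2m)^d$. Moreover, each monomial of degree at most $d$ in an admissible $f$ equals $\langle\alpha,\Phi\rangle$, where $\|\alpha\|$ is bounded in terms of $B$, $H'$ and $d$.

Lemma 5 therefore supplies slabs on which the moments of all admissible fits agree, up to order $d$ and within any prescribed tolerance, provided $1+(2m)^d\le(c_1W)^{p-1}$. For a small enough constant $c_2$, this condition follows from
$$1\le m\le\Big(\frac{c_2}{p\gamma}\Big)^{(p-1)/(2d)}.\tag{4.1}$$
It remains to choose $\omega$, $d$ and the sets $\mathcal Q_j$.

*Case a: a radial loss.* Take $\eta$ from Lemma 3, require $2\omega H'\le\eta$ as well, and set $d=1$. Let $\mathcal Q_j$ consist of the distributions $\nu\le2Q_j$.

Let $\sigma$ be the sign of $\ell_j(f)-\mathrm E_{Q_j}\ell_j(f)$. The density $1+(\sigma-\mathrm E_{Q_j}\sigma)/2$ defines a member of $\mathcal Q_j$, so
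$$\max_{\nu\in\mathcal Q_j}\mathrm E_\nu\ell_j(f)\ge\mathrm E_{Q_j}\ell_j(f)+\tfrac12\mathrm E_{Q_j}\big|\ell_j(f)-\mathrm E_{Q_j}\ell_j(f)\big|.$$
Choose slabs on which the means of admissible fits agree within $\eta$. By (3.1) and Lemma 3, $\nu(\|f-z^*\|\ge\zeta/2)\le\zeta/2$ for all $\nu\in\mathcal Q_j$. All these laws of $f$ lie within $\zeta/2$ of the point mass at $z^*$. Lemma 4 proves part (a).

*Case b: a coercive Fisher consistent loss.* Let $\mathcal Q_j=\{Q_j\}$, and take $d$ and $\eta$ from Lemma 2. Choose slabs on which the moments agree within $\eta$. Lemmas 2 and 4 prove part (b).

For part (c), apply (4.1) in a coordinate subspace of dimension $\lfloor c_2/(4\gamma)\rfloor$. ∎

## 5. Losses with directions of recession

We turn to Proposition 2. A bound on the loss now confines $f$ only to a neighborhood of a cone. We arrange the classes so that these one-sided constraints bound the moments of $f$.

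### 5.1. The cones

The cone $V_j$ is generated by the vectors $-v_i$, $i\ne j$, and $V_2\cap\dots\cap V_k$ is the ray through $-v_1$. If $R_2$ contained $-v_1$, symmetry would give $R_j=V_j$. Hence $R_2\cap\dots\cap R_k=\{0\}$.

There are closed convex cones $K_j$ and a constant $\kappa\in(0,1]$ such that:

1. $v_j^tz\ge\kappa\|z\|$ on $K_j$;
2. $K_2\cap\dots\cap K_k=\{0\}$;
3. the distance to $K_j$ is bounded on each sublevel set of $\ell_j$.

If $R_j=\{0\}$, take $K_j=\{0\}$. Otherwise take the cone over a small closed neighborhood of the compact set $R_j\cap\{v_j^tz=1\}$ within that hyperplane. Property 1 is clear. Property 2 holds for small neighborhoods by compactness of the unit sphere.

For property 3, suppose a sublevel set contained an unbounded sequence outside $K_j$. A limiting direction of the sequence would lie in $R_j$. This is impossible because every nonzero point of $R_j$ is interior to $K_j$.

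For $t\in\mathbb Z^q$, set $t_k=0$ and let $y(t)$ be the smallest index maximizing $t_j$ over $1\le j\le k$. Put $\rho(z,t)=\operatorname{dist}(z,K_{y(t)})$. This function is convex, positively homogeneous and 1-Lipschitz in $z$. Applying property 1 to the projection of $z$ on $K_{y(t)}$ gives
$$\kappa\|z\|\le v_{y(t)}^tz+2\rho(z,t).\tag{5.1}$$

### 5.2. Two auxiliary lemmas

The first lemma uses geometrically spaced nodes, as do Sherstov (2013) and Bun, Mande and Thaler (2019). We weight the nodes so that distinct monomials have nearly disjoint supports.

**Lemma 6.** *There are an even integer $Z\ge2$ and a constant $C_0$ with the following property. For each $r\ge1$ there is a random vector $\xi\in\mathbb Z^q$, with $|\xi_j|\le Z^{k(r+1)}$, such that every $\mathbb R^q$-valued polynomial $g(t)=\sum_\alpha g_\alpha t^\alpha$ of degree at most $r$ satisfies*
$$\mathrm E\|g(\xi)\|\le C_0\,\mathrm E\rho[g(\xi),\xi],\tag{5.2}$$
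$$\|g_0\|+Z^r\sum_{\alpha\ne0}\|g_\alpha\|\le2\,\mathrm E\|g(\xi)\|.\tag{5.3}$$

*Proof.* Let $S_1,\dots,S_q$ be independent, with $\Pr(S_j=Z^i)$ proportional to $Z^{-i^2/2}$ for $0\le i\le r$. Let $e$ be an independent uniform vector of signs, and put
$$\xi_j=e_jZ^{(r+1)(k-j)}S_j.$$
Then $|\xi_1|>\dots>|\xi_q|\ge Z^r$. The label $y(\xi)$ is thus the first $j$ with $e_j=1$, or $k$ if there is none. Denote it by $y_e$.

Suppose that for some vector $z$ and multi-index $\alpha$ we have $e^\alpha z\in K_{y_e}$ for all $e$. We claim that $z=0$. If $\alpha_j$ is odd for some $j>1$, the signs with $e_1=1$ put both $z$ and $-z$ in $K_1$, and property 1 applies. Otherwise the signs with $e_1=-1$ put $(-1)^{\alpha_1}z$ in each of $K_2,\dots,K_k$, and property 2 applies.

Only the parities of $\alpha$ matter here. Compactness therefore gives $\kappa_1\in(0,1]$, independent of $Z$ and $r$, with
$$\mathrm E\operatorname{dist}(e^\alpha z,K_{y_e})\ge\kappa_1\|z\|\qquad\text{for all }z,\alpha.$$

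Write $g(\xi)=\sum_\alpha e^\alpha M_\alpha a_\alpha$, where $M_\alpha=S^\alpha/\mathrm ES^\alpha$ and $a_\alpha=g_\alpha\mathrm E|\xi^\alpha|$. The events $F_\alpha=\{S_j=Z^{\alpha_j}\text{ for all }j\}$ are disjoint. Completing the square gives
$$\mathrm E[M_\alpha1_{F_\alpha}]=\prod_j\Big(\sum_{i=0}^rZ^{-(i-\alpha_j)^2/2}\Big)^{-1}\ge1-\vartheta,\qquad\vartheta=2q\sum_{l\ge1}Z^{-l^2/2}.$$
Choose $Z$ so that $\vartheta\le\kappa_1/4$.

Let $N_e$ be either the norm or the distance to $K_{y_e}$. On $F_\alpha$ use the inequality
$$N_e[g(\xi)]\ge M_\alpha N_e(e^\alpha a_\alpha)-\sum_{\alpha'\ne\alpha}M_{\alpha'}\|a_{\alpha'}\|.$$
Integrating and summing over $\alpha$ yields
$$\mathrm EN_e[g(\xi)]\ge\sum_\alpha\big\{\mathrm EN_e(e^\alpha a_\alpha)-2\vartheta\|a_\alpha\|\big\}.$$
For the norm this proves (5.3). For the distance it gives
$$\mathrm E\rho[g(\xi),\xi]\ge\frac{\kappa_1}2\sum_\alpha\|a_\alpha\|\ge\frac{\kappa_1}2\mathrm E\|g(\xi)\|,$$
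which is (5.2). ∎

The second lemma is a form of the leverage reweighting lemma of Cohen et al. (2015). We include a short proof.

**Lemma 7.** *Let $\mathcal E$ be an $N$-dimensional space of real functions on a finite set with the uniform distribution, and let $\beta>0$. There is a function $a$ with values in $[0,1]$ such that $\Pr(a\ne1)\le N/\beta$ and $\max(aG)^2\le\beta\,\mathrm E(aG)^2$ for all $G\in\mathcal E$.*

*Proof.* Let the vector $\chi(x)$ list a basis of $\mathcal E$. For $\iota>0$ minimize $\log\det\Sigma+\beta\,\mathrm Eu$ over functions $u\ge0$, where $\Sigma=\iota I+\mathrm E[e^{-u}\chi\chi^t]$. The objective is coercive, so a minimum exists.

At the minimum, the leverage $e^{-u}\chi^t\Sigma^{-1}\chi$ is at most $\beta$, with equality wherever $u>0$. Its mean is at most $N$, so $\Pr(u>0)\le N/\beta$. The Cauchy–Schwarz inequality gives $e^{-u}(w^t\chi)^2\le\beta w^t\Sigma w$ for every $w$. Let $a$ be a limit point of $e^{-u/2}$ as $\iota\to0$. ∎

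### 5.3. Proof of Proposition 2

Fix $\omega$ as in Section 3.2. By (3.1) and property 3, there is a constant $T\ge1$ such that every admissible fit lies within $T$ of $K_j$ on class $j$. Put $B=1+(C_0+2)T/\kappa$, and take the odd integer $d$ from Lemma 2. For large $r$ set
$$n=Z^{2k(r+1)},\qquad M=2n^r,\qquad s=n^{11d},$$
so that $s^r\ge M^{10d}$. We show that every model of size $m\le M$ fails. The symbols $O(\cdot)$ and $o(1)$ refer to $r\to\infty$ and are uniform over such models and their admissible fits.

*The labeled points.* We use the selection device of the pattern matrix method [Sherstov (2011)]. Let $\Omega=\{\pm1\}^{qns}$, scaled onto the unit sphere and given the uniform distribution. Divide the coordinates into $q$ groups, each made of $n$ blocks of size $s$. Select one coordinate in every block. Let $t_j(x)$ be half the sum of the selected signs in group $j$, and label $x$ by $y[t(x)]$.

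The scores $2(t_j-j/k)/(n\sqrt{qs})$ obey the norm constraints and give margin at least
$$\gamma_r=\frac1{k^2n\sqrt s}.$$
Call $t$ *central* if all $|t_j|\le\sqrt n$. By Stirling's formula each central value has probability at least $1/M$ for large $r$. All values of $\xi$ are central.

Let $t^{(1)}=0$, let $t^{(j)}$ be the $j$th coordinate vector for $1<j<k$, and let $t^{(k)}=(-1,\dots,-1)$. Then $y(t^{(j)})=j$. Take $\mathcal Q_j=\{Q_j\}$, where $Q_j$ is uniform on $\{t(x)=t^{(j)}\}$.

*Normalizing the features.* For a model of the first kind, apply Lemma 7 with $\beta=2M^3$ to the span $\mathcal E$ of the features and the constant. Then $\Pr(a\ne1)\le M^{-2}$. Let $\psi$ list an orthonormal basis of $a\mathcal E$, divided by $\sqrt\beta$. For a kernel model put $a=1$ and $\psi=\phi$.

In both cases $\|\psi\|\le1$, and neither $a$ nor $\psi$ depends on the selection. For an admissible $f$, the function $\tilde f=af$ satisfies $\rho(\tilde f,t)\le T$. It has the form $\tilde f=L(1,\psi)$ for a linear map $L$.

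*Choosing the selection.* Put $\Phi=(1,\psi)^{\otimes d}$, and write $\bar G(t)$ for the conditional mean of a function $G$ given $t(x)=t$. Conditioning $\Phi$ on the selected signs retains only the Walsh terms supported on them. Under a uniformly random selection, a term of degree above $r$ survives with probability at most $s^{-r}$. Fix a selection for which the surviving terms of degree above $r$ have total mean square at most $2^ds^{-r}$.

The conditional mean of the terms of degree at most $r$ is a polynomial in $t$ of degree at most $r$ [Minsky and Papert (1969)]. Consequently, for every linear map $\Lambda$, the function $G=\Lambda\Phi$ has a decomposition
$$\bar G=g+e,\qquad\deg g\le r,\tag{5.4}$$
in which both $\mathrm E\|e[t(x)]\|$ and the values $\|e(t)\|$ at central points are at most $2^{d/2}\|\Lambda\|M^{1/2-5d}$.

*Bounding the coefficients.* We claim that $L$ can be chosen with $\|L\|=O(M^4)$. For kernels, $\|A\|\le\sqrt{MH'}$. The intercept lies within $T+\|A\|$ of every $K_j$, so property 2 gives $\|b\|=O(\sqrt M)$.

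For a model of the first kind, write $\tilde f=L\psi$. Orthonormality gives
$$\|L\|^2=\beta\,\mathrm E\|\tilde f\|^2\le\beta\|L\|\,\mathrm E\|\tilde f\|.$$
Apply (5.4) to $G=\tilde f$, and put $e_0=2^{d/2}\|L\|M^{1/2-5d}$. Jensen's inequality gives $\mathrm E\rho[g(\xi),\xi]\le T+e_0$. By (5.2) and (5.3), at every attainable $t$,
$$\|g(t)\|\le n^r\sum_\alpha\|g_\alpha\|\le C_0M(T+e_0).$$
Averaging (5.1), first given $t$ and then over $t$, yields $\mathrm E\|\tilde f\|=O\{M(T+e_0)\}$. Therefore
$$\|L\|\le O(M^4)+O(M^{9/2-5d})\|L\|,$$
and the claim follows for large $r$.

Any fixed polynomial of degree at most $d$ in $\tilde f$ now equals $\Lambda\Phi$ with $\|\Lambda\|=O(M^{4d})$. Its remainder in (5.4) is $O(M^{1/2-d})=o(1)$ at central points.

*Bounding the moments.* Let $\mathrm E_*$ denote expectation when $t=\xi$ and $x$ is uniform given $t$. Since $d$ is odd, $G=\|\tilde f\|^{d-1}\tilde f$ is a polynomial of degree $d$ in $\tilde f$. Homogeneity gives
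$$\rho(G,t)\le T\|\tilde f\|^{d-1}.$$
Thus the distance of $G$ to the cone is of lower order than $G$ itself. Combining (5.1), (5.4), (5.2) and Jensen's inequality, we find
$$\kappa\,\mathrm E_*\|\tilde f\|^d\le\mathrm E\|\bar G(\xi)\|+2\,\mathrm E_*\rho(G,t)\le(C_0+2)T\,\mathrm E_*\|\tilde f\|^{d-1}+o(1).$$
By Hölder's inequality, $u=(\mathrm E_*\|\tilde f\|^d)^{1/d}$ satisfies $u^d\le(B-1)u^{d-1}+1$ for large $r$. Hence $u\le B$.

*Comparing the classes.* Let $P$ be a fixed scalar polynomial of degree at most $d$. Inequality (5.3) also holds for scalar polynomials, so we may apply it and (5.4) to $P(\tilde f)$. Because the entries of each $t^{(j)}$ lie in $\{-1,0,1\}$,
$$|\mathrm E_{Q_1}P(\tilde f)|\le2\,\mathrm E_*|P(\tilde f)|+o(1),$$
$$|\mathrm E_{Q_j}P(\tilde f)-\mathrm E_{Q_1}P(\tilde f)|\le2Z^{-r}\,\mathrm E_*|P(\tilde f)|+o(1)=o(1).$$
For large $r$ these bounds verify the hypotheses of Lemma 2. The laws of $\tilde f$ under the $Q_j$ are then pairwise within $\zeta/2$. Since $Q_j(a\ne1)\le1/M$, the laws of $f$ are pairwise within $\zeta$, and Lemma 4 shows that the model fails.

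Finally, $\log(1/\gamma_r)$ has order $r$, $\log M$ has order $r^2$, and the dimension $qns$ is at most $\gamma_r^{-2}$. Taking the largest $r$ with $\gamma_r\ge\gamma$ completes the proof. ∎

## 6. Features that suffice

The proof of Proposition 3 adapts known constructions. Polynomial approximation of a step underlies the kernel method of Birnbaum and Shalev-Shwartz (2012). Rational approximation followed by clearing denominators goes back to Newman (1964) and Beigel, Reingold and Spielman (1995). Klivans and Servedio (2008) and Beygelzimer et al. (2019) apply it under margin conditions.

By (2.2), the error of a fit is at most $\{\mathrm E\ell_Y(f)-\ell_*\}/\Delta$. It therefore suffices to exhibit a fit whose loss is at most $\ell_*+\delta\Delta$ almost surely. Choose points $z_j$ with $\ell_j(z_j)<\ell_*+\delta\Delta$.

Part (d) is immediate. For large $\Lambda$, the linear fit $f=\Lambda\sum_js_jv_j$ satisfies $f(X)-z_Y\in V_Y=R_Y$, so its loss is at most $\ell_Y(z_Y)$.

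For the other parts, call a polynomial map $P:\mathbb R^k\to\mathbb R^q$ *adequate with tolerance* $\eta>0$ if it has the following property. Whenever $s\in[-2,2]^k$ and $s_y\ge s_j+\gamma/2$ for all $j\ne y$, every $z$ within $\eta$ of $P(s)$ satisfies $\ell_y(z)\le\ell_*+\delta\Delta$. Write $|P|$ for the sum of the norms of the coefficients of $P$.

*A polynomial for every loss.* Jackson's theorem supplies a polynomial $\sigma$ of degree $O(1/\gamma)$ that is bounded by 2 on $[-4,4]$ and lies within any prescribed constant of $1_{\{u>0\}}$ for $\gamma/2\le|u|\le4$. By continuity of the losses,
$$P(s)=\sum_jz_j\prod_{i\ne j}\sigma(s_j-s_i)$$
is adequate with a constant tolerance. Substituting the affine scores proves part (a). Expanding $\sigma$ in Chebyshev polynomials also shows that $|P|\le e^{C/\gamma}$.

*A polynomial for cones with interior.* Average an interior point of $R_j$ over the symmetries fixing $v_j$. Since $R_j\subseteq V_j$, the result is a positive multiple of $v_j$. Thus $R_j$ contains a ball of some radius $2\eta_0$ about $v_j$. With $l_0=\lceil\log_2(2/\gamma)\rceil$ and a positive integer $a$, define
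$$N(u)=\prod_{l=-1}^{l_0}(u+2^{-l})^{2a},\qquad\sigma(u)=\frac{N(u)}{N(u)+N(-u)} .$$
For $\gamma/2\le u\le4$, some $l$ satisfies $2^{-l}\le u\le2^{1-l}$, and hence $N(-u)\le9^{-a}N(u)$. Also $0\le\sigma\le1$. For a large constant $a$, the vector $F(s)=\sum_jv_j\prod_{i\ne j}\sigma(s_j-s_i)$ is therefore within $\eta_0$ of $v_y$.

Taking the product over all ordered pairs, put
$$P(s)=\Lambda F(s)\prod_{i\ne j}\frac{N(s_j-s_i)+N(s_i-s_j)}{N(0)},\qquad\Lambda=\frac{1+\max_j\|z_j\|}{\eta_0}.$$
The product clears all denominators, and each of its factors is at least 1. Every $z$ within 1 of $P(s)$ consequently has $z-z_y\in R_y$. So $P$ is adequate with tolerance 1. It has degree $O(\log(1/\gamma))$ and satisfies $|P|\le\exp\{C\log^2(1/\gamma)\}$.

*Compressing the features.* Let $P$ be adequate with a constant tolerance and have degree $r$. Round $x$ and the pairs $(w_j,\beta_j)$ to nets of size $(C/\gamma)^{p+1}$, fine enough that no score changes by more than $\gamma/4$. Let $\tilde x$ be the rounded predictor with a 1 appended.

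Each coordinate of $P$ at the rounded scores is an inner product of two vectors. One is $(1,\tilde x,\dots,\tilde x^{\otimes r})$, of norm at most $2^{r+1}$. The other depends only on the rounded parameters and has norm at most $2^r|P|$. At most $(C/\gamma)^{Cp}$ such vectors occur.

For any $n$ vectors and $\vartheta\in(0,1)$, there is a linear map into dimension $O(\vartheta^{-2}\log n)$ that changes each inner product by at most $\vartheta$ times the product of the norms [Johnson and Lindenstrauss (1984)]. Take $\vartheta$ to be a small constant multiple of $4^{-r}/(1+|P|)$, and let $\phi(x)$ be the image of the first vector.

Linear functions of $\phi$ then reproduce $P$ within its tolerance, for all parameters at once. The number of features is $O\{16^r(1+|P|)^2p\log(1/\gamma)\}$. Applying this to the two polynomials proves parts (b) and (c). ∎

At the touching radius $\varepsilon_0$, VDA violates (2.2) because of ties. Taking $z_j=v_j$ above shows that the features in parts (a) and (b) still attain zero loss. Every exact minimizer then has the true vertex among its closest vertices.

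## 7. Discussion

Fisher consistent losses agree on the ideal classifier but differ greatly in how rich a model they need to find it. In the worst case, VDA and least squares pay a price exponential in the dimension, until the dimension reaches the reciprocal of the margin. Dead zones of any fixed legal radius do not remove this price. Unbounded dead zones of Lee–Lin–Wahba type reduce it to a quasipolynomial in $1/\gamma$, which cannot be improved in high dimensions.

These are worst-case statements about expected loss. The bad distribution depends on the features and the penalty, so the results do not cover features or tuning constants chosen from the data. When neither the loss nor the penalty is strictly convex, as in VDA with a lasso penalty, we show that one minimizer fails and make no claim about the others.

Several gaps remain. For fixed $p$, the exponent of $1/\gamma$ for VDA lies between $(p-1)/2$ and $p$, and we have not determined its exact value. Proposition 2 says nothing in fixed dimension. Finally, symmetry leaves one kind of recession cone outside our table, namely the ray through $v_j$. For such losses Propositions 2 and 3(b) apply, but their bounds do not meet.
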